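# Sharp discrepancy thresholds for backward products in systems of split mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Karahan and Ugwunnadi for a system of $N$ split mixed equilibrium problems is built on a product $J_1\cdots J_Nx$, in which each newly added problem acts first. We study this backward product as $N\to\infty$ when the list repeats finitely many problems with a common solution. Suppose that the number of occurrences of each problem among the first $n$ entries differs from a fixed positive multiple of $n$ by at most $D(n)$, where $D\ge1$ is nondecreasing. All weak cluster points are solutions, for every such system and list, if and only if $\sum 1/(nD(n)\log n)=\infty$. For linear factors, norm convergence always holds if and only if $D(n)=o(\log\log n)$. The counterexamples use two monotone variational inequalities in an infinite-dimensional Hilbert space. For lists made of successive permutations of two or more problems, the worst-case residual lies between two negative powers of $\log N$.

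**Keywords:** Split problem, Equilibrium problem, Backward product, Discrepancy, Averaged mapping

**2020 MSC:** 47H05, 47H09, 47J25

## 1 Introduction and Preliminaries

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. We write $F(J)$ for the fixed point set of a mapping $J$ and $P_\Gamma$ for the metric projection onto $\Gamma$.

**Definition 1.1.** A mapping $J:H\to H$ is *averaged with modulus* $\rho>0$ if
$$\|Jx-Jy\|^2+\rho\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2\qquad(x,y\in H).\tag{1.1}$$
Equivalently, $(1+\rho)J-\rho I$ is nonexpansive. For $\rho=1$ the mapping is *firmly nonexpansive*.

The mixed form of the equilibrium problem of Blum and Oettli [4] asks for $z\in C$ with $F(z,y)+\varphi(y)-\varphi(z)\ge0$ for all $y\in C$. Denote its solution set by $MEP(F,\varphi)$. In 2023, Karahan and Ugwunnadi [11] considered the system
$$z\in MEP(F_i,\varphi_i),\qquad Az\in MEP(G_i,\phi_i),\qquad 1\le i\le N,\tag{1.2}$$
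where $A:H_1\to H_2$ is bounded and linear. Each step of their algorithm computes $J_1J_2\cdots J_Nx$ from the *blocks*
$$J_i=T_r^{F_i}\big(I-\gamma A^*(I-T_r^{G_i})A\big),\tag{1.3}$$
where $T_r^{F_i}$ and $T_r^{G_i}$ are resolvents. In their numerical example they observe that the results hardly change with $N$.

This suggests a question. *Does the output of the product approach a solution as the list of problems grows?* One cannot expect this if a constraint is imposed only once, so we let the list run through $m$ problems repeatedly. For an *order* $\sigma:\mathbb N\to\{1,\dots,m\}$, put
$$B_N=J_{\sigma(1)}J_{\sigma(2)}\cdots J_{\sigma(N)},\qquad \Phi_N=J_{\sigma(N)}\cdots J_{\sigma(2)}J_{\sigma(1)}.$$
The product in [11] is the *backward* product $B_N$. Unlike the forward sequence $\{\Phi_Nx\}$, the sequence $\{B_Nx\}$ need not be Fejér monotone.

Most earlier work concerns forward products. In 1962, Halperin [10] proved norm convergence of periodic products of orthogonal projections, and the same holds for linear averaged mappings [2]. In 1965, Amemiya and Ando [1] proved weak convergence for these operators in any order. By taking adjoints, their result passes to linear backward products. In 1995, Sakai obtained the following.

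**Theorem 1.2** [17]. *Let $J_1,\dots,J_m$ be orthogonal projections, and let $\Gamma$ be the intersection of their ranges. If every index occurs in $\sigma$ with bounded gaps, then $\Phi_Nx\to P_\Gamma x$ for all $x$.*

Paszkiewicz [14] and Kopecká and Müller [13] showed that some restriction on the order is needed. Wider classes of orders for projections are treated in [8, 18], and nonlinear forward products in [7, 19]. Backward products have been studied for matrices [5] and for random mappings that contract on average [6].

For general resolvents we obtain exact answers in terms of the discrepancy of the order.

**Definition 1.3.** Let $D:\mathbb N\to[1,\infty)$ be nondecreasing. An order $\sigma$ is *$D$-balanced* if there are $p_1,\dots,p_m>0$ with sum $1$ such that
$$\big|\#\{k\le n:\sigma(k)=i\}-p_in\big|\le D(n)\qquad(1\le i\le m)\tag{1.4}$$
for all $n$. We set $p=\min_ip_i$ and
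$$\Lambda(N)=\sum_{n=2}^N\frac1{nD(n)\log n}\qquad(2\le N\le\infty).$$

For consistent systems and $D$-balanced orders, we prove that the residual of $B_Nx$ is $O(e^{-c\Lambda(N)})$, uniformly on bounded sets. In the worst case this is optimal up to the value of $c$. We then obtain the two thresholds stated in the abstract. To our knowledge, the positive results are new even for lists made of arbitrary successive permutations.

Our counterexamples move a vector through an orthonormal sequence in stages with small losses, as in [13, 14]. Inside a stage we adapt the idea of pulse compression from radar [12], using the Golay–Rudin–Shapiro recursion [9, 16].

## 2 Preliminaries

Let $C$ be closed and convex, and let $\varphi$ be proper, convex and lower semicontinuous on $C$. Let $F:C\times C\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. For $r>0$, the resolvent $T_r^Fx$ is the point $z\in C$ with
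$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$
We assume that all resolvents are everywhere defined, as in [11, Lemma 2.8]. They are then single-valued and firmly nonexpansive, and $F(T_r^F)=MEP(F,\varphi)$. We fix $r>0$ and $\gamma>0$ with $\gamma\|A\|^2\le1$.

**Lemma 2.1** (see [3, Chapter 4]). *If $U$ and $V$ are averaged with modulus $\rho$, then $UV$ is averaged with modulus $\rho/2$. If they have a common fixed point, then $F(UV)=F(U)\cap F(V)$. If $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $x\in F(U)$.*

**Lemma 2.2.**

(i) *The blocks (1.3) are averaged with modulus $1/2$. If (1.2) is consistent, its solution set is $\bigcap_iF(J_i)$.*

(ii) *Let $J:H\to H$ be a firmly nonexpansive bijection with Lipschitz inverse. Then $J^{-1}-I$ is Lipschitz and monotone, and $J$ is a block.*

**Proof.** (i) The mapping $\gamma A^*(I-T_r^{G_i})A$ is firmly nonexpansive, hence so are both factors of $J_i$. Let $q$ solve (1.2) and let $J_iz=z$. By Lemma 2.1 both factors fix $z$, and
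$$0=\langle A^*(I-T_r^{G_i})Az,z-q\rangle\ge\|(I-T_r^{G_i})Az\|^2 .$$
Thus $z$ solves the $i$-th problem. The converse is clear.

(ii) Monotonicity of $J^{-1}-I$ restates firm nonexpansiveness of $J$. Take all constraint sets equal to $H$, $A=I$, $G=0$, $\varphi=\phi=0$ and $F(x,y)=r^{-1}\langle J^{-1}x-x,y-x\rangle$. □

For nonexpansive $J_1,\dots,J_m$, put $R_i=I-J_i$ and $\operatorname{res}(x)=\max_i\|R_ix\|$. Each $R_i$ is monotone, and both $R_i$ and $\operatorname{res}$ are $2$-Lipschitz.

**Definition 2.3.** For a word $w=w(1)\dots w(n)$, write $J_w=J_{w(n)}\cdots J_{w(1)}$. An *orbit* along $w$ is a sequence $z_t=J_{w(t)}z_{t-1}$, and its *energy* is $\sum_t\|z_t-z_{t-1}\|^2$. The word is *$\Delta$-even* if, among any $\ell$ consecutive letters, the number of occurrences of each $i$ differs from $p_i\ell$ by at most $\Delta$.

If (1.4) holds up to $n$, then $\sigma(1)\dots\sigma(n)$ and its reversal are $2D(n)$-even.

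**Lemma 2.4.** *Let $\Delta\ge1$. Let $(x_t)$ and $(y_t)$ be orbits along two $\Delta$-even words of length $n$, and let $E'$ be the sum of their energies. Then*
$$\|x_n-y_n\|\le\|x_0-y_0\|+8\sqrt{\Delta E'/p}.$$

**Proof.** Put $d_t=x_{t-1}-x_t$, $d'_t=y_{t-1}-y_t$, $\beta_t=\|d_t\|+\|d'_t\|$ and $h=2\Delta/p\ge2$.

Match the $k$-th occurrence of each letter in the first word, at position $t$, with its $k$-th occurrence in the second word, at position $\pi(t)$, whenever both exist. Evenness gives $|t-\pi(t)|\le h$. It also shows that every unmatched position of either word exceeds $n-h$. For matched $t$ put $g_t=d_t-d'_{\pi(t)}$, and put $g_t=0$ otherwise. Define
$$e_t=x_0-y_0-\sum_{s\le t}g_s .$$

Let $t$ be matched. Monotonicity gives $\langle g_t,x_{t-1}-y_{\pi(t)-1}\rangle\ge0$. Moreover,
$$e_{t-1}-(x_{t-1}-y_{\pi(t)-1})=\sum_{\substack{s<t\\ \text{unmatched}}}d_s+\sum_{\substack{s<t\\ \text{matched}}}d'_{\pi(s)}-\sum_{s<\pi(t)}d'_s .$$
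After cancellation, only terms $d_s$ and $\pm d'_s$ with $|s-t|\le h$ remain, each at most once. Hence, for all $t$,
$$\|e_t\|^2\le\|e_{t-1}\|^2+2\|g_t\|\sum_{|s-t|\le h}\beta_s+\|g_t\|^2 .$$
Both $\sum\|g_t\|^2$ and $\sum\beta_t^2$ are at most $2E'$. The Cauchy–Schwarz inequality therefore yields $\|e_n\|^2\le\|e_0\|^2+(8h+6)E'$. Finally,
$$\|e_n-(x_n-y_n)\|\le\sum_{s>n-h}\beta_s\le\sqrt{2(h+1)E'}.$$
So $\|x_n-y_n\|\le\|e_0\|+(\sqrt{11}+\sqrt3)\sqrt{hE'}$, which implies the claim. □

The next lemma produces two matrices whose product changes sign with the pattern in which they are applied. We write $1^a$ for the letter $1$ repeated $a$ times, and $e=(1,0)\in\mathbb C^2$.

**Lemma 2.5.** *There are an absolute constant $C$ and a power of two $a_0\ge2$ with the following property. Let $\mathcal A$ consist of $1$ and all powers of two that are at least $a_0$. For each $a\in\mathcal A$ there is $t_a\in\mathbb C$ with*
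$$e^{-C/a}\le|t_a|\le1\tag{2.1}$$
*such that, for every integer $\ell\ge a$, there are complex $2\times2$ matrices $L_1,L_2$ with $\|4L_i-3I\|\le1$ and*
$$\|L_ve-\epsilon t_ae\|\le C\Big(\sqrt{a/\ell}+\frac{|\nu-4\ell|}{\ell}\Big).\tag{2.2}$$
*Here $v$ is any string of $\nu$ consecutive letters of $(1^a2^a)^\infty$, with $\epsilon=1$, or of $(1^{2a}2^{2a})^\infty$, with $\epsilon=-1$.*

**Proof.** Put $\kappa(\mu)=(1-\mu)/(1+\mu)$ and
$$\Theta=\kappa(\mu)-\tfrac12\kappa(\mu^2)=\frac{(1-\mu)^3}{2(1+\mu)(1+\mu^2)}.$$
We first find $\lambda$ with $|4\lambda-3|\le1$ such that $\mu=\lambda^a$ satisfies $\operatorname{Re}\Theta=0$ and $|1-\mu^4|\ge c$, for an absolute $c>0$.

For $a=1$, take $\lambda=1-\delta e^{\mathrm i\psi}$ with $0\le\psi\le\pi/3$ and a small fixed $\delta>0$. Then $\Theta=\delta^3(e^{3\mathrm i\psi}/8+O(\delta))$, and its real part changes sign on this interval.

For large $a$, take $\lambda=\frac34+\frac14e^{4\mathrm i\psi/a}$ with $7\pi/12\le\psi\le3\pi/4$. Then $\mu=e^{\mathrm i\psi}+O(1/a)$, and
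$$\operatorname{Re}\Theta=(1-|\mu|^2)\Big[\frac1{|1+\mu|^2}-\frac{1+|\mu|^2}{2|1+\mu^2|^2}\Big].$$
As $a\to\infty$, the bracket tends to $(2+2\cos\psi)^{-1}-(2+2\cos2\psi)^{-1}$, which has opposite signs at the endpoints. In both cases the intermediate value theorem provides $\lambda$.

With this choice, $|\Theta|$ lies between two positive absolute constants. Define
$$t_a=\exp\big(-\pi\kappa(\mu)/|\Theta|\big),\qquad \alpha=\Big(\frac{\pi a}{2\ell|\Theta|}\Big)^{1/2}.$$
Since $0\le\operatorname{Re}\kappa(\mu)=(1-|\mu|^2)/|1+\mu|^2=O(1/a)$, we have (2.1).

Let $P_1$ and $P_2$ be the orthogonal projections onto the lines spanned by $e$ and $(\cos\alpha,\sin\alpha)$. Put $L_i=P_i+\lambda(I-P_i)$. Then $\|4L_i-3I\|\le1$. The left side of (2.2) is at most $2$, so we may assume that $\alpha$ is small and that $|\nu-4\ell|\le\ell$.

Let $h\in\{a,2a\}$, $\omega=\lambda^h$ and $\Pi=L_2^hL_1^h$. Then $\Pi=\operatorname{diag}(1,\omega^2)+O(\alpha)$, and its characteristic polynomial is
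$$(\zeta-1)(\zeta-\omega^2)+\zeta(1-\omega)^2\sin^2\alpha .$$
Since $|1-\omega^2|$ is bounded below, $\Pi$ has an eigenvector $e+O(\alpha)$ whose eigenvalue satisfies $\log\zeta=-\kappa(\omega)\alpha^2+O(\alpha^4)$. As $\|\Pi\|\le1$, it follows that $\Pi^qe=\zeta^qe+O(\alpha)$ uniformly in $q$.

The word $v$ consists of $q=\nu/(2h)+O(1)$ full periods and at most two runs at each end. Every power of $L_i$ moves $e$ by at most $2\alpha$. Hence $L_ve=\zeta^qe+O(\alpha)$, where
$$q\log\zeta=-\frac{\nu}{4\ell}\cdot\frac{\pi}{|\Theta|}\cdot\frac ah\,\kappa(\omega)+O(\alpha^2).$$
At $\nu=4\ell$, the exponential of the main term equals $t_a$ for $h=a$ and $t_ae^{\pi\Theta/|\Theta|}=-t_a$ for $h=2a$. This proves (2.2). □

## 3 Main Results

**Theorem 3.1.** *Let $J_1,\dots,J_m:H\to H$ be averaged with modulus $\rho$, and let $\Gamma=\bigcap_iF(J_i)\ne\emptyset$. Let $N\ge2$, and suppose that (1.4) holds for $n\le N$. Then*
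$$\operatorname{res}(B_Nx)\le Ce^{-c\Lambda(N)}\operatorname{dist}(x,\Gamma)\qquad(x\in H),$$
*where $c,C>0$ depend only on $p$ and $\rho$.*

**Proof.** The proof has three steps. In the first two, $M\ge2$ is an integer, $n\ge M^6$ and $1\le\Delta\le pM$. We consider an orbit $z_0,\dots,z_{n+M}$ along a word whose first $n$ letters form a $\Delta$-even word. Let $E$ be the energy of the first $n$ steps and $E_+$ that of the last $M$ steps. Put $\delta=13\sqrt{\Delta E/p}$.

**Step 1.** *There is a point $y$ with $\|y-z_n\|\le\delta$ and $\operatorname{res}(y)\le\delta/M$.*

Let $L=M^3$. Since $n\ge L^2$, some interval $[s-L,s]\subset[0,n]$ carries energy at most $E/L$. Thus $\|z_{s-j}-z_s\|\le\sqrt E$ for $0\le j\le L$. Apply Lemma 2.4 to the two pieces of length $n-s$ that start at $z_{s-j}$ and $z_s$. This gives
$$\|z_{n-j}-z_n\|\le\sqrt E+8\sqrt{2\Delta E/p}\le\delta\qquad(0\le j\le L).$$

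Let $g=\lfloor\Delta/p\rfloor+1$, so that $g\le2\Delta/p\le2M\le L$. Any $g$ consecutive letters among the first $n$ include every index. Some interval of length $g$ in $[n-L,n]$ carries energy at most $2gE/L$, so the step lengths on it sum to at most $g\sqrt{2E/L}$. Let $y$ be its first point. Each $R_i$ is $2$-Lipschitz and produces one of these steps. Therefore
$$\operatorname{res}(y)\le2g\sqrt{2E/L}\le\frac{4\sqrt2}{M}\sqrt{\Delta E/p}\le\frac\delta M .$$

**Step 2.** *There is $C_1=C_1(p,\rho)\ge1$ such that*
$$\operatorname{res}(z_{n+M})^2+E_+\le C_1\Delta E.\tag{3.1}$$

Each step increases the distance to $y$ by at most $\operatorname{res}(y)$. Hence $\|z_t-y\|\le2\delta$ for $n\le t\le n+M$, and $\operatorname{res}(z_{n+M})\le5\delta$. If step $t>n$ uses $J_i$, then (1.1) gives
$$\rho\|R_iz_{t-1}-R_iy\|^2\le\|z_{t-1}-y\|^2-\|z_t-y+R_iy\|^2\le\|z_{t-1}-y\|^2-\|z_t-y\|^2+\frac{4\delta^2}M .$$
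The right sides sum to at most $5\delta^2$. So $E_+\le(2+10/\rho)\delta^2$, and (3.1) follows.

**Step 3.** *Iteration over scales.*

Put $u_N=x$ and $u_{j-1}=J_{\sigma(j)}u_j$, so that $u_0=B_Nx$. Let $n_k=2^{8^k}$ and choose $K$ with $n_K\le N<n_{K+1}$. For $0\le k\le K$ define
$$Q_k=\operatorname{res}(u_0)^2+\sum_{j=1}^{n_k}\|u_j-u_{j-1}\|^2 .$$
Using (1.1) with $y\in\Gamma$, we get $Q_K\le(4+1/\rho)\operatorname{dist}(x,\Gamma)^2$.

For $k<K$ let $\Delta_k=2D(n_{k+1})$. If $\Delta_k\le pn_k$, apply (3.1) to the orbit from $u_{n_{k+1}}$ to $u_0$, with $M=n_k$. It gives $Q_k\le C_1\Delta_k(Q_{k+1}-Q_k)$, and therefore
$$Q_k\le Q_{k+1}\exp\big(-1/(2C_1\Delta_k)\big).$$
For the other indices $k$ we use $Q_k\le Q_{k+1}$. The sum of $1/\Delta_k$ over those indices is at most $p^{-1}\sum1/n_k\le1/p$. Consequently
$$\operatorname{res}(u_0)^2\le C\operatorname{dist}(x,\Gamma)^2\exp\Big(-c\sum_{k=1}^K\frac1{D(n_k)}\Big).$$
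Finally, $\sum_{n_k<n\le n_{k+1}}1/(n\log n)\le\log8$ and $D$ is nondecreasing. Hence $\Lambda(N)\le3+\log8\sum_{k=1}^K1/D(n_k)$, which completes the proof. □

**Corollary 3.2.** *Let $J_i$ and $\Gamma$ be as in Theorem 3.1, and let $\sigma$ be $D$-balanced.*

(i) *If $\Lambda(\infty)=\infty$, then every weak cluster point of $\{B_Nx\}$ lies in $\Gamma$. In particular, $B_Nx\rightharpoonup q$ when $\Gamma=\{q\}$.*

(ii) *If the $J_i$ are linear and $D(n)=o(\log\log n)$, then $B_Nx\to P_\Gamma x$.*

**Proof.** Part (i) follows from Theorem 3.1 and Lemma 2.1, since $\{B_Nx\}$ is bounded.

For (ii), the adjoints $J_i^*$ have the same modulus and the same fixed points as the $J_i$. The word $\sigma(N)\dots\sigma(1)$ satisfies (1.4) with the constant bound $2D(N)$. Applying Theorem 3.1 to this word and to the adjoints gives
$$\|B_NR_i\|=\|R_i^*J^*_{\sigma(N)}\cdots J^*_{\sigma(1)}\|\le C\exp\Big(-\frac{c\log\log N}{2D(N)}\Big)\to0 .$$
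The ranges of the $R_i$ span a dense subspace of $\Gamma^\perp$. Also $\|B_N\|\le1$, and $B_N=I$ on $\Gamma$. The claim follows. □

We now show that these results are sharp.

**Theorem 3.3.** *For every $D$, each of the following statements holds for some $D$-balanced order with $m=2$ and $p_1=p_2=\frac12$, and some pair $J_i=(I+A_i)^{-1}$. Here $A_1,A_2$ are Lipschitz monotone mappings on a separable Hilbert space, and $F(J_1)=F(J_2)=\{0\}$.*

(i) *The $A_i$ are linear, and $\|R_iB_N\|\ge ce^{-C\Lambda(N)}$ for $i=1,2$ and all $N\ge2$, with absolute constants $c,C>0$. If $D\equiv1$, the order is a concatenation of the words $12$ and $21$.*

(ii) *If $\Lambda(\infty)<\infty$, then $\{B_Nx\}$ has a nonzero weak cluster point for some $x$.*

(iii) *If $\limsup D(n)/\log\log n>0$, then the $A_i$ are linear and $\{B_Nx\}$ diverges in norm for some $x$.*

**Proof.** Steps 1–4 set up the construction, and Steps 5–7 prove the three statements. The constants $c,C$ are absolute.

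**Step 1.** *Networks.*

A *wire* is a copy of $\mathbb N$. Let $V$ be a countable disjoint union of wires, and let $H=\ell^2(V;\mathbb C^2)$. We write $(\cdot|\cdot)$ for the complex inner product and regard $H$ as a real Hilbert space.

Certain disjoint ordered pairs of vertices are called *couplers*. The isometry $S$ first moves every value one vertex forward along its wire, placing $0$ at the first vertex. It then replaces the values $(u,u')$ on each coupler by $(u+u',u-u')/\sqrt2$.

Certain other vertices are *active*, and each carries a pair of matrices from Lemma 2.5. The operator $L_i$ on $H$ acts by the $i$-th matrix at each active vertex and by the identity elsewhere. A vertex is *plain* if it is neither active nor in a coupler. Define
$$J_i=L_i\big(\tfrac34I+\tfrac14S\big)\qquad(i=1,2).$$
Both factors are invertible and averaged with modulus $3$. So $J_i$ is invertible and averaged with modulus $3/2$. By Lemma 2.2, $A_i=J_i^{-1}-I$ is a bounded linear monotone operator.

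In every network below, the directed paths ending at a given vertex $v$ have bounded length, so $(S^nz)(v)=0$ for large $n$. Thus $F(S)=\{0\}$, and $F(J_i)=\{0\}$ by Lemma 2.1.

**Step 2.** *Modules.*

Let $M\le W\le M^{3/2}$ be powers of two, and let $a\in\mathcal A$ satisfy $a\le M^{1/4}$. A *signal* is a pair $f=(f_1,f_2)$ of complex functions on $\mathbb Z$ that are supported in $[1,W]$ and constant on each *cell* $((j-1)M,jM]$.

A *module* consists of two segments of different wires. The vector $f^{\rm in}\in H$ has the value $f_1(s)e$ at the $s$-th vertex of the first segment and $f_2(s)e$ at the $s$-th vertex of the second. It vanishes elsewhere. The vector $f^{\rm out}$ is defined in the same way, using the $s$-th vertex after the end of each segment. We use three modules, in which all vertices not mentioned are plain.

- *Mixer.* Both segments have $5W$ vertices, and their vertices numbered $3W$ form a coupler. Put $f'=(f_1+f_2,f_1-f_2)/\sqrt2$.
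- *Delay by $d$*, where $M\mid d$ and $|d|\le W$. The segments have $5W$ and $5W-d$ vertices. Put $f'=(f_1,f_2(\cdot-d))$. We use it only when $f'$ is again a signal.
- *Modulator.* Both segments have $5W$ vertices. On one of them, the vertices $2W+1,\dots,2W+\ell$ are active, with parameters $a$ and $\ell=\lceil\sqrt M\rceil$. Given signs $\epsilon_j$, obtain $f'$ by multiplying the $j$-th cell of the corresponding component by $\epsilon_jt_a$.

For a mixer or a delay, let $w$ be *any* word of length $20W$. For a modulator, define $w$ of the same length as follows. On
$$I_j=(8W-4jM,\ 8W-4(j-1)M],\qquad1\le j\le W/M,$$
repeat $1^a2^a1^a2^a$ if $\epsilon_j=1$, and repeat $1^a2^a2^a1^a$ if $\epsilon_j=-1$. Elsewhere repeat $12$.

Suppose that $f'$ is supported in $[1,W']$ and that both wires are plain for $W'+M$ vertices after the module. We claim that
$$\|J_wf^{\rm in}-(f')^{\rm out}\|\le CM^{-1/16}\|f\|.\tag{3.2}$$

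Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $1/4$, and put $X_t=\xi_1+\dots+\xi_t$. Then $J_w=\mathbb E\,Y$, where
$$Y=L_{w(20W)}S^{\xi_{20W}}\cdots L_{w(1)}S^{\xi_1},\qquad\|Y\|\le1 .$$
Let $b=M^{7/8}$, and let $\mathcal E$ be the event that $|X_t-t/4|\le b$ for all $t\le20W$. By Kolmogorov's maximal inequality, its complement has probability at most $4M^{-1/4}$.

On $\mathcal E$, the total number of moves is $5W+h$ with $|h|\le b$. Every entry passes the coupler or the active vertices of its segment, and no nonzero entry reaches a nonplain vertex beyond the module. For a mixer or a delay, $Yf^{\rm in}$ is therefore $(f')^{\rm out}$ translated by $h$ along the wires. Since $f'$ is constant on cells,
$$\|f'(\cdot-h)-f'\|^2\le4|h|M^{-1}\|f'\|^2\le4M^{-1/8}\|f\|^2 .$$
This proves (3.2) for these two modules.

In a modulator, the entry starting at $s$ on the active wire is in addition multiplied by $L_{v_s}$. Here $v_s$ is the part of $w$ read while $2W<s+X_t\le2W+\ell$. On $\mathcal E$, these times lie in $(8W-4s-4b,\ 8W-4s+4b+4\ell]$. They therefore lie in $I_j$ whenever
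$$(j-1)M+b+\ell\le s\le jM-b,$$
which excludes a fraction $O(M^{-1/8})$ of each cell.

The number $\nu_s$ of all $t\ge1$ with $2W<s+X_t\le2W+\ell$ is a sum of $\ell$ independent geometric variables with mean $4$ and variance $12$. Thus $\mathbb E|\nu_s-4\ell|^2=12\ell$. On $\mathcal E$, $\nu_s$ is the length of $v_s$. Let $f_*$ be the modulated component and $j(s)$ the index of the cell containing $s$. By (2.2),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_s|f_*(s)|^2\|L_{v_s}e-\epsilon_{j(s)}t_ae\|^2\Big]\le C\Big(M^{-1/8}+\frac a\ell+\frac1\ell\Big)\|f\|^2\le CM^{-1/8}\|f\|^2 .$$
Together with the translation estimate, this proves (3.2).

**Step 3.** *Expanders and compressors.*

Let $M_k=2^{\lceil(5/4)^k\rceil}$, and let $\chi_k=M_k^{-1/2}\mathbf 1_{[1,M_k]}$ be the unit *pulse* of width $M_k$. We use only $k\ge k_0$, with $k_0$ large. In particular, $M_k<M_{k+1}\le M_k^{3/2}$ and $k^2\le M_k^{1/4}$. Fix $a\in\mathcal A$ with $a\le k^2$, and put $M=M_k$ and $W=M_{k+1}=2^qM$.

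An *expander of level $k$* is the following succession of modules. It begins with a mixer. Then, for $j=0,\dots,q-1$, it has a delay by $2^jM$ followed by a mixer. It ends with a modulator on each wire and a final mixer.

Start from the signal $(\chi_k,0)$. By induction, after the first mixer and $j$ further rounds, both components take the values $\pm(2^{j+1}M)^{-1/2}$ on $[1,2^jM]$ and vanish elsewhere. Indeed, each delay makes the two supports adjacent and disjoint. After $q$ rounds we have a signal $g$ with values $\pm(2W)^{-1/2}$ on all of $[1,W]$.

With suitable signs, the modulators turn $g$ into $t_a(\chi_{k+1},\pm\chi_{k+1})/\sqrt2$. The final mixer gives $t_a(\chi_{k+1},0)$ or $t_a(0,\chi_{k+1})$. Thus the choice of word selects the wire on which the wider pulse leaves.

A *compressor of level $k$* has the same modules in reverse order, with opposite delays. Its first three modules turn $(\chi_{k+1},0)$ into $t_ag$. The remaining ones turn this into $t_a(\chi_k,0)$.

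We call expanders and compressors *stages*. A stage of level $k$ is driven by a word of length $\tau_k=20(2q+4)M_{k+1}$, which we take to be a concatenation of $12$, $1^a2^a$ and $2^a1^a$. Its last $20M_{k+1}$ letters may be changed arbitrarily, since the last module is a mixer. By (3.2), a stage acts on its unit input pulse as described, with an error of at most
$$C(2q+4)M_k^{-1/16}\le\varepsilon_k:=M_k^{-1/20}.$$

To *attach* a stage to an output of another, we continue that output wire as its first wire and start a new second wire. Unused outputs continue as plain tails. Every module begins with at least $2W$ plain vertices on each wire. Hence the plainness assumption in (3.2) holds whenever the pulse widths of attached stages match. Our stages will form a rooted tree, which gives the property of paths required in Step 1.

Put $N_K=\sum_{k=k_0}^K\tau_k$ and $N_{k_0-1}=0$. For $k_0$ large,
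$$M_{K+1}\le N_K\le20M_{K+2}\qquad(K\ge k_0).\tag{3.3}$$

**Step 4.** *Let $\chi\in H$ be a unit pulse of width $M$ on a plain tail. If $\|z\|\le1$ and $|(z|\chi)|\ge\eta>0$, then*
$$\|R_iz\|\ge\frac{\eta^3}{40M}\qquad(i=1,2).\tag{3.4}$$

Put $\beta_d=(z|S^d\chi)$. Since $S$ is an isometry and $L_i$ is the identity on the tail,
$$\beta_{d+1}-\beta_d=(z-Sz\,|\,S^{d+1}\chi)=4(R_iz\,|\,S^{d+1}\chi).$$
The vectors $S^{jM}\chi$ are orthonormal. By Bessel's inequality, $|\beta_{jM}|\le\eta/2$ for some $j\le\lceil4/\eta^2\rceil\le5/\eta^2$. Hence $\eta/2\le4jM\|R_iz\|$, which gives (3.4).

**Step 5.** *Proof of* (i).

Put $a_{k_0}=1$. For $k>k_0$, let $a_k$ be the largest element of $\mathcal A$ not exceeding $\min\{D(M_k),k^2\}$. Then $1/a_k\le a_0(1/D(M_k)+1/k^2)$. The sums $\sum_{M_{k-1}<n\le M_k}1/(n\log n)$ are bounded below by a positive constant. So (2.1) gives
$$\theta_K:=\prod_{k=k_0}^K|t_{a_k}|\ge ce^{-C\Lambda(M_K)},\tag{3.5}$$
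with constants independent of $k_0$.

Form a *trunk* from expanders of levels $k_0,k_0+1,\dots$, each attached to the first output of its predecessor. To the second output of the expander of level $K$, attach a *branch*: a chain of compressors of levels $K,K-1,\dots,k_0$. Every stage of level $k$ uses the parameter $a_k$. Let $x$ be the pulse at the entrance of the trunk. Let $\psi_K$ and $\chi^K$ be the pulses at the entrance and the exit of branch $K$.

On $(N_{k-1},N_k]$, let $\sigma$ be the reversal of the word of a compressor of level $k$. The first $20M_{k+1}$ positions of this interval are free. By (3.3), all positions in $(N_K,2N_K]$ are free. Fill them with the reversal of the word that drives $x$ along the trunk to the entrance of branch $K$. Fill the other free positions with copies of $12$.

The order is a concatenation of words $1^a2^a$ and $2^a1^a$. A value $a=a_k>1$ occurs only after position $N_{k-1}\ge M_k$, and $a_k\le D(M_k)$. Hence $\sigma$ is $D$-balanced. If $D\equiv1$, only $a=1$ occurs.

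The product $B_{N_K}$ drives $\psi_K$ through branch $K$. The ideal pulse enters the compressor of level $k$ with norm $\theta_K/\theta_k$, and $\theta_k\ge e^{-Ck}$. For a large absolute $k_0$ we therefore have
$$\Big\|B_{N_K}\psi_K-\Big(\prod_{k=k_0}^Kt_{a_k}\Big)\chi^K\Big\|\le\theta_K\sum_{k\ge k_0}\varepsilon_ke^{Ck}\le\frac{\theta_K}2 .$$
By (3.4), $\|R_iB_{N_K}\|\ge\theta_K^3/(320M_{k_0})$.

Given $N$, take the least $K\ge k_0$ with $N_K\ge N$. Then $\|R_iB_N\|\ge\|R_iB_{N_K}\|$. Either $K=k_0$, or $M_K\le N_{K-1}<N$. So (3.5) proves (i).

**Step 6.** *Proof of* (ii).

Use the construction of Step 5. By (3.5), $\theta_K\ge\theta>0$ for all $K$, where $\theta$ does not depend on $k_0$. Choose $k_0$ so large that $\sum_{k\ge k_0}\varepsilon_k\le\theta^2/4$.

The product $B_{2N_K}$ drives $x$ along the trunk and then through branch $K$. Hence $|(B_{2N_K}x\,|\,\chi^K)|\ge\theta^2/2$. By (3.4), there is $\eta_0>0$ such that
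$$\|R_iB_{2N_K}x\|\ge\eta_0\qquad(K\ge k_0,\ i=1,2).$$

On $H\oplus\mathbb R$ define
$$\widetilde J_i(z,s)=\big(J_iz,\ \tfrac12(s+\|R_iz\|)\big).$$
Since $J_i$ has modulus $3/2$, we have $\langle J_iz,R_iz\rangle\ge\frac14\|R_iz\|^2$. For two points $(z,s)$ and $(z',s')$, the inner product of the increments of $\widetilde J_i$ and $I-\widetilde J_i$ is thus at least
$$\tfrac14\|R_i(z-z')\|^2+\tfrac14(s-s')^2-\tfrac14\big(\|R_iz\|-\|R_iz'\|\big)^2\ge0 .$$
So $\widetilde J_i$ is firmly nonexpansive. It is a bijection with Lipschitz inverse, and its only fixed point is $0$. By Lemma 2.2, it is the resolvent of a Lipschitz monotone mapping.

Write $B_Nx=J_{\sigma(1)}u$. The last coordinate of $\widetilde J_{\sigma(1)}\cdots\widetilde J_{\sigma(N)}(x,0)$ is at least
$$\tfrac12\|R_{\sigma(1)}u\|\ge\tfrac12\|R_{\sigma(1)}B_Nx\|.$$
For $N=2N_K$ this is at least $\eta_0/2$. The sequence is bounded, so it has a nonzero weak cluster point.

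**Step 7.** *Proof of* (iii).

If $M_K<n\le M_{K+1}$ and $K$ is large, then $\log\log n\ge K/5$. So there is $\delta\in(0,1]$ such that $D(M_{K+1})\ge\delta K$ for infinitely many $K$. Put $l(K)=\lfloor\sqrt{\delta K}\rfloor$. Choose an infinite set $\mathcal K$ of such $K$ for which the numbers $l(K)$ are distinct and at least $k_0$, and the intervals
$$(20M_{K+1},\ 20M_{K+1}+N_K]\tag{3.6}$$
are disjoint.

Build a trunk in which $a_k$ is the largest power of two not exceeding $k^2$. For each $K\in\mathcal K$, attach to the second output at level $l=l(K)$ a chain of expanders of levels $l+1,\dots,K$, all with parameter $a_l$.

On (3.6), let $\sigma$ be the reversal of the word that drives the entrance pulse $x$ to the end of this chain. Elsewhere repeat $12$. The parameters used on (3.6) are at most $a_l\le\delta K\le D(M_{K+1})$, so $\sigma$ is $D$-balanced.

Let $N=20M_{K+1}+N_K$. The first $N_K$ factors of $B_N$ to act carry $x$ to a pulse of width $M_{K+1}$ on a plain tail. The remaining factors act as a delay by $0$, with $M=W=M_{K+1}$. Hence
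$$\|B_Nx-c_K\widehat\chi^K\|\le\sum_{k\ge k_0}\varepsilon_k ,$$
where the pulses $\widehat\chi^K$ are orthonormal and $c_K$ is the product of the numbers $t_a$ along the route. Since $a_l\ge\delta K/8$, (2.1) gives
$$|c_K|\ge\exp\Big(-2C\sum_{k\ge1}k^{-2}-8C/\delta\Big)=:\theta .$$
This bound does not depend on $k_0$, so we may assume that $\sum_{k\ge k_0}\varepsilon_k\le\theta/2$. Any two of these vectors $B_Nx$ are then at distance at least $(\sqrt2-1)\theta$. Thus $\{B_Nx\}$ is not a Cauchy sequence. □

Combining Lemma 2.2, Corollary 3.2 and Theorem 3.3 answers our question.

**Corollary 3.4.** *Let $D:\mathbb N\to[1,\infty)$ be nondecreasing. Consider all finite consistent systems (1.2), all $D$-balanced orders of their blocks, and all starting points $x$.*

(i) *The weak cluster points of $\{B_Nx\}$ always solve the system if and only if*
$$\sum_{n\ge2}\frac1{nD(n)\log n}=\infty .$$

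(ii) *For systems with linear blocks, $\{B_Nx\}$ always converges in norm if and only if $D(n)=o(\log\log n)$.*

**Remark 3.5.** These criteria concern the whole class of $D$-balanced orders. A particular order with larger discrepancy may still work for a particular system. For instance, fix the mappings in Theorem 3.1 and a point $x$, and choose the $\sigma(n)$ independently and uniformly. Then $B_Nx$ and $\Phi_Nx$ have the same distribution, so
$$\sum_N\mathbb E\operatorname{res}(B_Nx)^2\le m\sum_N\mathbb E\|\Phi_{N+1}x-\Phi_Nx\|^2\le\frac m\rho\operatorname{dist}(x,\Gamma)^2 .$$
Hence $\operatorname{res}(B_Nx)\to0$ almost surely.

## 4 Applications

### 4.1 Application to Reshuffled Systems of Split Variational Inequality Problems

Take $\varphi_i=\phi_i=0$, and let $F_i$ and $G_i$ have the form $\langle Ux,y-x\rangle$ with $U$ continuous and monotone. Then (1.2) is a system of split variational inequalities. Call an order *reshuffled* if it is a concatenation of permutations of $1,\dots,m$.

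**Theorem 4.1.** *Fix $m\ge2$. Let $\mathcal R_m(N)$ be the supremum of $\operatorname{res}(B_Nx)$ over all consistent systems of $m$ such problems in Hilbert spaces, all reshuffled orders, and all $x$ with $\operatorname{dist}(x,\Gamma)\le1$. There are $c,C>0$, depending only on $m$, such that*
$$c(\log N)^{-C}\le\mathcal R_m(N)\le C(\log N)^{-c}\qquad(N\ge3).$$

**Proof.** Reshuffled orders are $D$-balanced with $D\equiv1$ and $p_i=1/m$. In this case $\Lambda(N)=\log\log N+O(1)$, so Theorem 3.1 gives the upper bound. Theorem 3.3(i) gives the lower bound for $m=2$. For $m>2$, take $J_3=\dots=J_m=I$ and append $3,\dots,m$ to each pair $12$ or $21$. □

For comparison, a fixed cyclic order has a polynomial rate. The mapping $U=J_1\cdots J_m$ is averaged, so $\|U^nx-U^{n+1}x\|=O(n^{-1/2})$. By (1.1) with $y\in\Gamma$, the energy of the pass from $U^nx$ to $U^{n+1}x$ is also $O(n^{-1/2})$. Hence $\operatorname{res}(U^nx)=O(n^{-1/4})$; compare [15] for projections. Changing the permutation between passes can thus slow the uniform rate from polynomial to logarithmic, even for two linear problems.

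### 4.2 Application to Forward Products of Linear Resolvents

The following is a counterpart of Theorem 1.2 for operators that need not be self-adjoint.

**Theorem 4.2.** *We have $\Phi_Nx\to P_\Gamma x$ for every finite family of linear averaged mappings on a Hilbert space, every $D$-balanced order and every $x$, if and only if $\Lambda(\infty)=\infty$.*

**Proof.** Theorem 3.1, applied to the adjoints, gives
$$\|\Phi_NR_i\|=\|R_i^*J^*_{\sigma(1)}\cdots J^*_{\sigma(N)}\|\le Ce^{-c\Lambda(N)}.$$
If $\Lambda(\infty)=\infty$, we conclude as in Corollary 3.2(ii).

If $\Lambda(\infty)<\infty$, take the linear network of Step 6. Concatenate the words that drive $x$ along the trunk, without reversing them. This order is $D$-balanced, by the argument of Step 5. The vectors $\Phi_{N_K}x$ lie within $\theta/4$ of mutually orthogonal vectors of norm at least $\theta$. So they do not converge. □

**Example 4.3.** Let $D(n)=(\log\log n)^\beta$ for large $n$, with $\beta\ge0$. The table shows which conclusions hold for all consistent systems and all $D$-balanced orders.

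| Conclusion | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Weak cluster points of $B_Nx$ are solutions | yes | yes | no |
| $B_Nx$ converges in norm (linear blocks) | yes | no | no |
| $\Phi_Nx$ converges in norm (linear blocks) | yes | yes | no |

At $\beta=1$, the two directions of multiplication behave differently.

## 5 Conclusion

We determined how much discrepancy the backward product of [11] tolerates when finitely many problems with a common solution are repeated. Weak cluster points are guaranteed to be solutions exactly when $\sum1/(nD(n)\log n)$ diverges. For linear blocks, norm convergence is guaranteed exactly when $D(n)=o(\log\log n)$. The worst-case residual is determined up to the constant in the exponent. The best exponent in Theorem 4.1 remains open.
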